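# When Does the Generalized Second Price Auction Have a Bayes-Nash Equilibrium?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine exactly which position factors guarantee that the generalized second price auction with i.i.d. private values has a Bayes-Nash equilibrium. For any number of bidders and slots and any reserve price, the answer is given by the sign of one explicit polynomial. If it is nonpositive on $[0,1]$, every value distribution admits an efficient equilibrium. Otherwise, an open set of distributions admits no equilibrium of any kind: pure or mixed, symmetric or asymmetric, exact or approximate. With three bidders, two slots and uniform values, an equilibrium exists if and only if the second slot receives at most $3/4$ of the clicks of the first. Once this ratio exceeds $1/2$, the three-bidder auction has no equilibrium for an open and dense set of distributions. Earlier negative results concerned only efficient or symmetric equilibria.

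## 1 INTRODUCTION

Search engines sell advertising slots through the Generalized Second-Price (GSP) auction. Advertisers are ranked by their bids, and each pays per click the bid ranked just below. Truthful bidding is not optimal, so any prediction of revenue or welfare needs a model of how advertisers bid.

Edelman et al. (2007) and Varian (2007) showed that an efficient equilibrium always exists when valuations are public. For private valuations, the standard model is a Bayes-Nash equilibrium. It underlies revenue and welfare guarantees (Lucier et al., 2012; Caragiannis et al., 2015) and methods for learning reserve prices from bids (Sun et al., 2014; Mohri and Muñoz Medina, 2015). Mohri and Muñoz Medina support this assumption by studying the auction whose prior is an empirical distribution, conditionally on that auction having an equilibrium.

This leaves a basic question: does the GSP auction have a Bayes-Nash equilibrium? Gomes and Sweeney (2014) showed that an efficient one need not exist. One might expect an asymmetric or mixed equilibrium to take its place. We prove that there may be none, not even an approximate one, and we characterize the position factors for which this happens.

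The obstruction can be seen with three bidders and two similar slots. Overtaking a rival is valuable when the third bidder is ahead, since it wins a slot. It is worth little when the third bidder is behind, since it buys a slightly better slot at a higher price. Each bidder is therefore drawn to bid between the other two. Where valuations are concentrated, this effect outweighs the differences in value. The main work is to show that no combination of asymmetry, gaps and ties resolves the conflict.

Section 2 gives the model and Section 3 reviews earlier work. Section 4 describes limits of approximate equilibria and states a symmetry theorem for them. Section 5 contains the two characterizations, and Section 6 gives examples and consequences. The technical proofs are in the appendices.

## 2 MODEL

There are $N\ge3$ bidders and $S$ slots, with $2\le S\le N$. (With two bidders or one slot, there is a dominant strategy.) The position factors satisfy $1\ge c_1>\dots>c_S>0$, and $c_s=0$ for $s>S$. Valuations are i.i.d. with distribution $F$ on $[0,1]$.

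Bids lie in $[0,1]$ and the reserve price is $r\in[0,1)$. A bid below $r$ is an abstention. The other bids are sorted, with ties broken uniformly at random. A bidder with valuation $v$ and rank $s$ receives $c_s(v-p)$, where $p$ is the larger of $r$ and the next bid. Ranking by revenue with i.i.d. scores, as in Sun et al. (2014), is the same game after rescaling.

**Definition 1.** A profile of possibly randomized strategies is an *$\epsilon$-equilibrium* if no bidder can raise her ex ante expected utility by more than $\epsilon$ by changing her strategy. An *equilibrium* is a $0$-equilibrium. It is *efficient* if bidders with valuations above $r$ participate and are ranked by valuation.

**Definition 2.** The pair $(F,r)$ is *unstable* if there are $\epsilon>0$ and a neighborhood of $(F,r)$ in which no pair has an $\epsilon$-equilibrium. Distributions carry the weak topology.

We allow overbidding. It is weakly dominated and our equilibria do not use it, so the results also hold if it is forbidden.

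Throughout, $V$ is the right-continuous quantile function of the net value $(v-r)^+$, and
$$M=N-2,\qquad K=\max_{s\le S}\frac{c_s}{c_s-c_{s+1}}.$$

## 3 PREVIOUS WORK

The closest work is Gomes and Sweeney (2014). They derive a Volterra equation for the symmetric bidding function and show that an efficient equilibrium exists exactly when its solution is strictly increasing. They give sufficient conditions on the position factors and examples where monotonicity fails. They also conclude that no inefficient equilibrium is symmetric. Equation (3) below is their equation in quantile form. Their results leave asymmetric and approximate equilibria open.

Equilibria exist when bids are confined to a finite grid (Athey, 2001; Caragiannis et al., 2015). Variants with random quality scores or endogenous click rates are studied by Athey and Nekipelov (2010) and Lu and Riis (2016).

For discontinuous Bayesian games, Jackson et al. (2002) obtain equilibria by letting tie-breaking depend on announced types. Jackson and Swinkels (2005) remove this dependence for a large class of private-value auctions. Our results show that their conclusion does not extend to GSP. Games without approximate equilibria go back to Sion and Wolfe (1957). Jackson (2009) gives second-price auctions without equilibria, using valuations with a common component.

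Asymmetric equilibria are excluded by Chawla and Hartline (2013) for a class of auctions in which payments are determined by one's own bid. Blume and Heidhues (2004) describe all equilibria of the single-item second-price auction with at least three bidders. As in their work, we use a third bidder to constrain intervals on which only one bidder places bids.

## 4 LIMITS OF APPROXIMATE EQUILIBRIA

Bids that merge in a limit may keep their relative order. We therefore record order and price separately.

### 4.1 RANKED PROFILES

**Definition 3.** A *ranked profile* consists of:

- nondecreasing functions $u_1,\dots,u_N:[0,N]\to[0,1]$ with $\sum_iu_i(t)=t$;
- a nondecreasing function $\beta:[0,N]\to[0,1]$;
- a closed set $Z\subseteq[0,N]$ containing $0$ and $N$.

The components of $[0,N]\setminus Z$ are called *cells*. On each cell, $\beta$ is required to be constant and each $u_i$ affine.

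Bidder $i$ has a random position $T_i$ with distribution function $u_i$, independent of the other positions. Her bid net of the reserve is $\beta(T_i)$. Cells represent ties.

The utility of position $t$ to bidder $i$ with net value $v$ is
$$U_i(v,t)=\mathbb E[c_R(v-\pi)].$$
Here $R=1+\#\{j\ne i:T_j>t\}$ and $\pi=\max\{\beta(T_j):j\ne i,\ T_j<t\}$, with $\max\emptyset=0$.

An *action* is a point of $Z$ or the uniform distribution on a cell. We extend $U_i$ to actions by averaging, and write $a(t)$ for the action containing $t$. Let $t_i(q)=\min\{t:u_i(t)\ge q\}$. The *regret* of bidder $i$ is
$$\int_0^1\Big[\sup_aU_i(V(q),a)-U_i\big(V(q),a(t_i(q))\big)\Big]\,dq.$$
A *limit equilibrium* is a ranked profile in which all regrets vanish.

**Proposition 1.**

(a) *Every $\epsilon$-equilibrium induces a ranked profile with regrets at most $\epsilon$. In it, $\beta(T_i)=(b_i-r)^+$ almost surely, where $b_i$ is the bid of $i$, and every atom of a bid distribution in $[r,1]$ gives a cell.*

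(b) *If $(F,r)$ has no limit equilibrium, then it is unstable.*

The proof is in Appendix A.

### 4.2 OVERTAKING THRESHOLDS

For $h,u\in[0,1]^M$, define the following sums over $I\subseteq\{1,\dots,M\}$:
$$W(u)=\sum_I(c_{|I|+1}-c_{|I|+2})\prod_{k\in I}(1-u_k)\prod_{k\notin I}u_k,$$
$$H(h,u)=\sum_Ic_{|I|+2}\prod_{k\in I}(1-u_k)\prod_{k\notin I}h_k.$$
Put $\Phi=H/W$, with $0/0=0$. The function $\Phi$ is nondecreasing in $h$. Termwise comparison gives $H\le(K-1)W$ when $h\le u$.

Let $\tau(y)$ be the length of $\{t:\beta(t)\le y\}$, and note that $\tau(y)\in Z$. Write $u_{-ij}=(u_k)_{k\ne i,j}$ and $W_{ij}(t)=W(u_{-ij}(t))$. Define
$$\theta_{ij}(t)=\beta(t)+\int_0^{\beta(t)}\Phi\big(u_{-ij}(\tau(y)),u_{-ij}(t)\big)\,dy.\tag{1}$$
Since $\tau(y)\le t$ for $y<\beta(t)$, we have $\beta\le\theta_{ij}\le K\beta$. The next lemma shows that $\theta_{ij}$ is the value above which $i$ wants to overtake $j$.

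**Lemma 1.** *For $t<t'$,*
$$U_i(v,t')-U_i(v,t)=\sum_{j\ne i}\int_t^{t'}W_{ij}(s)\big(v-\theta_{ij}(s)\big)\,du_j(s).\tag{2}$$

*Proof.* Suppose $i$ crosses $T_j=s$ while $k$ other bidders are above $s$. Let $\pi$ be her price before crossing. Her utility changes by
$$(c_{k+1}-c_{k+2})(v-\beta(s))-c_{k+2}(\beta(s)-\pi).$$
Write $\beta(s)-\pi=\int_0^{\beta(s)}\mathbf 1_{\pi\le y}\,dy$, take expectations, and sum over $j$. ∎

Let $\Psi(p,q)=1+\Phi(p\mathbf 1,q\mathbf 1)$, which lies in $[1,K]$ for $p\le q$. Suppose that $u_i(t)=t/N$ for all $i$ and that $b(q)=\beta(Nq)$ is right-continuous. Changing variables in (1), the condition $\theta_{ij}(Nq)=V(q)$ becomes
$$V(q)=\int_{[0,q]}\Psi(p,q)\,db(p),\tag{3}$$
where $db$ has mass $b(0)$ at $0$.

**Lemma 2.** *Let $b\ge0$ be a nondecreasing right-continuous solution of (3). Suppose $V$ is constant on every interval on which $b$ is constant. Let each bidder compute the quantile $q$ of her valuation, randomizing uniformly within atoms. Then bidding $r+b(q)$ if $V(q)>0$, and $0$ otherwise, is an efficient equilibrium.*

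*Proof.* Equation (3) gives $b\le V\le Kb$. Equal bids come only from equal net values, so the profile is efficient. By Lemma 1, $U_i(v,\cdot)$ is maximized at every position $t$ with $V(t/N)=v$. The prescribed bid of a bidder with positive net value $v$ attains this maximum. Any other participating bid yields an average of values of $U_i(v,\cdot)$, and abstaining yields $0\le U_i(v,0)$. A bidder with valuation at most $r$ cannot obtain positive utility. ∎

### 4.3 SYMMETRY

We use two assumptions.

**Assumption 1.** $V$ is continuous and vanishes on $[0,q_0]$ for some $q_0<1$. There is $\sigma>0$ with $V(q')-V(q)\ge\sigma(q'-q)$ for $q_0\le q\le q'$. Either $q_0>0$ or $N=3$.

**Assumption 2.** For some $q_1\in(q_0,1]$, the function $\Phi(h,u)$ is nondecreasing in each coordinate of $u$ for $h,u\in[q_0,q_1]^M$.

The second assumption says that overtaking becomes less attractive as the remaining bidders fall behind.

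**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Let $L=2$ if $q_1=1$, and otherwise let $0<L<V(q_1)/K^4$. In every limit equilibrium, $b(q)=\beta(Nq)$ vanishes on $[0,q_0]$. Moreover, for each $q\in(q_0,1)$ with $V(q)<L$:*

- *$u_i(Nq)=q$ for all $i$;*
- *$Nq\in Z$;*
- *$b$ is continuous at $q$ and satisfies (3).*

The proof occupies Appendices B and C. It bounds the asymmetry at each price by the integral of the asymmetry at lower prices, and then applies Gronwall's inequality.

Suppose in addition that $\partial\Phi/\partial u_k\ge\kappa>0$ on the domain of Assumption 2. If a limit equilibrium exists, then for $q_0<q<q'<1$ with $V(q')<L$, equation (3) and the monotonicity of $b$ give
$$V(q')-V(q)\ge\int_{[q_0,q]}\big(\Psi(p,q')-\Psi(p,q)\big)\,db(p)\ge\kappa(q'-q)b(q)\ge\frac\kappa K(q'-q)V(q).\tag{4}$$
By Proposition 1(b), a distribution that violates (4) is unstable.

## 5 EXISTENCE OF EQUILIBRIA

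### 5.1 ARBITRARY POSITION FACTORS

For $j=1,2,3$, let
$$\gamma_j(x)=\sum_{k=0}^{N-3}\binom{N-3}{k}(1-x)^kx^{N-3-k}c_{k+j},$$
and define the polynomial
$$\Gamma(x)=x\big(2\gamma_2^2-\gamma_1\gamma_2-\gamma_1\gamma_3\big)-(1-x)\gamma_3(\gamma_1-\gamma_2).$$
Our main result is the following.

**Theorem 2.** *Fix $N$, the position factors and the reserve price $r$.*

(a) *If $\Gamma\le0$ on $[0,1]$, then every distribution $F$ admits a symmetric efficient equilibrium. It is pure if $F$ is atomless.*

(b) *Otherwise, there is a distribution $F$ for which $(F,r)$ is unstable. It can be chosen to have a smooth positive density, or to have finite support.*

*Proof.* Set all coordinates of $h$ and $u$ except the $k$-th equal to $x$. Then
$$H=h_k\gamma_2+(1-u_k)\gamma_3,\qquad W=u_k(\gamma_1-\gamma_2)+(1-u_k)(\gamma_2-\gamma_3).$$
At $h=u=x\mathbf 1$, with $x>0$, we obtain
$$W^2\frac{\partial\Phi}{\partial u_k}=-\gamma_3W-(\gamma_1-2\gamma_2+\gamma_3)H=\Gamma(x).\tag{5}$$

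(a) We first show that $\Psi(p,q)$ is nonincreasing in $q\in[p,1]$. For $0<p\le q<1$, write
$$H(p\mathbf 1,q\mathbf 1)=\sum_k\alpha_k,\qquad \alpha_k=c_{k+2}\binom Mk(1-q)^kp^{M-k}.$$
Then $-(1-q)\,\partial_q\log H$ is the mean of $k$ under the weights $\alpha_k$. The derivative of this mean in $\log p$ is minus a variance. Hence $\partial_q\log\Phi(p\mathbf 1,q\mathbf 1)$ is largest at $p=q$, where it is nonpositive by (5). The boundary cases follow by continuity. If $W(\mathbf 0)=0$, then $c_N=0$ and $\Psi(0,\cdot)\equiv1$.

For a finite positive measure $\mu$ on $[0,1]$, let $\mathcal T\mu$ be the measure with density
$$q\mapsto\int_{[0,q]}\frac{-\partial_q\Psi(p,q)}{\Psi(p,p)}\,\mu(dp).$$
This measure is positive, and its total mass is
$$\int\Big(1-\frac{\Psi(p,1)}{\Psi(p,p)}\Big)\mu(dp)\le\Big(1-\frac1K\Big)\mu([0,1]).$$
Therefore $\mu=\sum_{n\ge0}\mathcal T^n(dV)$ is finite, where $dV([0,q])=V(q)$. Define the nondecreasing function $b(q)=\int_{[0,q]}\mu(dp)/\Psi(p,p)$. By Fubini's theorem,
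$$\int_{[0,q]}\Psi(p,q)\,db(p)=\mu([0,q])-(\mathcal T\mu)([0,q])=V(q).$$
On an interval where $b$ is constant, the left side is nonincreasing, so $V$ is constant there. Lemma 2 applies.

(b) Choose $q_0\in(0,1)$ with $\Gamma(q_0)>0$. By (5), there are $q_1\in(q_0,1)$ and $\kappa>0$ such that $\partial\Phi/\partial u_k\ge\kappa$ for $h,u\in[q_0,q_1]^M$. Choose
$$q_0<q<q'<q_1,\qquad L=\frac{1-r}{4K^4},\qquad 0<\eta<\min\Big\{1,\frac{\kappa(q'-q)}K\Big\}.$$
Let $V$ interpolate linearly between the values
$$V(0)=V(q_0)=0,\quad V(q)=\frac L3,\quad V(q')=\frac{(1+\eta)L}3,\quad V(q_1)=\frac{1-r}2,\quad V(1)=1-r.$$
Let $F$ have quantile function $r+V$. Both assumptions hold and (4) fails, so $(F,r)$ is unstable. Instability is an open condition, and both classes of distributions in the statement are weakly dense. ∎

Three special cases are easy to check.

- If $c_1,\dots,c_N$ is a convex sequence, then (5) gives $\Gamma\le0$.
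- If $2c_2^2>c_1(c_2+c_3)$, then $\Gamma(1)>0$ for every $N$. An example is $(1,0.8,0.4)$.
- With two slots, $\Gamma=x\gamma_2(2\gamma_2-\gamma_1)$. Here $\gamma_2=c_2x^{N-3}$ and $\gamma_1\ge c_1x^{N-3}$, with equality at $x=1$. So for every $N$, existence is guaranteed exactly when $c_2\le c_1/2$.

### 5.2 TWO SLOTS

When Assumption 2 holds with $q_1=1$, we can decide existence for each distribution. Normalize $c_1=1$ and $c_2=c$, and let
$$w(q)=(1-c)q^M+cMq^{M-1}(1-q).$$
Then $\Psi(p,q)=1+cp^M/w(q)$. Integrating by parts turns (3) into
$$V(q)=b(q)+\frac c{w(q)}\Big(q^Mb(q)-\int_{q_0}^qMp^{M-1}b(p)\,dp\Big),\qquad q_0\le q\le1,\tag{6}$$
with $b=0$ below $q_0$. Under Assumption 1, this is a Volterra equation of the second kind with continuous kernel. It has a unique bounded solution $b$, which is continuous.

**Theorem 3.** *Let $S=2$. Let $F$ have support $[0,1]$ and a bounded density, apart from a possible atom at $0$. Put $q_0=F(r)$, and assume*
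$$c\ge\tfrac12,\qquad c(N-3)(1-q_0)\le(2c-1)q_0.\tag{7}$$
*For $N=3$, the second condition follows from the first. Let $b$ solve (6) on $[q_0,1]$.*

(a) *If $b$ is strictly increasing, there is exactly one equilibrium, up to null sets and the choice of abstaining bids. A bidder with $v>r$ bids $r+b(F(v))$.*

(b) *If $b$ is nondecreasing but not strictly increasing, there is no equilibrium, but there is an $\epsilon$-equilibrium for every $\epsilon>0$.*

(c) *Otherwise, $(F,r)$ is unstable.*

*Proof.* Assumption 1 holds, since (7) forces $q_0>0$ when $N>3$. We have $H=c\prod_kh_k$, and on $[q_0,1]^M$ condition (7) gives
$$\frac{\partial W}{\partial u_k}=\Big(1-2c+c\sum_{l\ne k}\frac{1-u_l}{u_l}\Big)\prod_{l\ne k}u_l\le0.$$
Thus Assumption 2 holds with $q_1=1$. By Theorem 1, every limit equilibrium is symmetric and has no cells on $(Nq_0,N)$, and $\beta(Nq)=b(q)$ there. Since $\beta$ is nondecreasing, Proposition 1(b) proves (c).

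In case (b), an equilibrium would have an atom of bids above $r$, and hence a cell in this range. This is impossible. On the other hand, $(1-\delta)b+\delta V$ is strictly increasing on $[q_0,1]$ and within $\delta$ of $b$. Using it in place of $b$ changes the utility of each position by at most $\delta$. By Lemma 1 and (3), it gives a $2\delta$-equilibrium.

In case (a), Lemma 2 gives existence. In any equilibrium, the distributions of bids above $r$ are those just described. By Lemma 1, each valuation $v\in(r,1)$ then has the unique optimal bid $r+b(F(v))$. A bidder with $v<r$ would win with positive probability by participating, so she abstains. ∎

## 6 EXAMPLES AND CONSEQUENCES

Gomes and Sweeney (2014) used the following example to show that an efficient equilibrium can fail to exist. We show that nothing replaces it.

**Corollary 1.** *Let $N=3$, $S=2$, $r=0$, and let $F$ be uniform. An equilibrium exists if and only if $c\le3/4$. For $c>3/4$, the auction is unstable.*

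*Proof.* Theorem 2(a) covers $c<1/2$. For $c\ge1/2$, put $d(q)=q-b(q)-q^2/2$ and $\ell(q)=c+(1-c)q$. Multiplying (6) by $w$ and differentiating gives
$$\ell b'=c-(2c-1)\big(q+q^2/2+d\big),\qquad \ell d'=(2c-1)d+\big(2c-\tfrac32\big)q^2.$$
Since $d(0)=0$, the function $d$ has the sign of $c-3/4$ on $(0,1]$. If $c\le3/4$, then $b'>0$ on $[0,1)$. If $c>3/4$, then $b'(1)<3/2-2c<0$. Apply Theorem 3. ∎

**Corollary 2.** *Let $N=3$, $S=2$ and $c>1/2$. For each $r$, the distributions $F$ for which $(F,r)$ is unstable form an open and dense set.*

*Proof.* Only density needs proof. Approximate a given distribution by one with an atom at $0$ and a positive step density on $(0,1]$. Then $q_0>0$, and on $[q_0,1]^2$,
$$\frac{\partial\Phi}{\partial u}=\frac{c(2c-1)h}{w(u)^2}\ge\kappa:=c(2c-1)q_0.$$
Fix $q\in(q_0,1)$ and a small $\delta>0$. Modify $V$ on $[q,q+2\delta]$, keeping it piecewise linear and strictly increasing, so that its slope on $[q,q+\delta]$ is below $\kappa V(q)/K$. This violates (4). ∎

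The next result includes the case of three bidders facing the optimal reserve price.

**Corollary 3.** *Let $S=2$ and let $F$ have support $[0,1]$ and a bounded density. Suppose $N=3$ or $F(r)>(N-3)/(N-2)$. Then $(F,r)$ is unstable for all $c$ sufficiently close to $1$.*

*Proof.* Condition (7) holds for $c$ near $1$. Suppose $b$ is nondecreasing, and let $A=\int p^M\,db(p)$. Equation (3) at $q=1$ gives $cA\le1-c$. For fixed $q_0<q<q'<1$, it also gives
$$V(q')-V(q)\le\frac A{q^M}+\frac{cA}{w(q')}.$$
The right side tends to $0$ as $c\to1$, while the left side is a positive constant. So Theorem 3(c) applies for $c$ near $1$. ∎

We can also address existence for the empirical auctions of Mohri and Muñoz Medina (2015).

**Corollary 4.** *Let $\widehat F_n$ be the empirical distribution of $n$ independent draws from $F$. If $\Gamma\le0$, then $(\widehat F_n,r)$ has a symmetric efficient equilibrium, possibly mixed, for every sample. If $(F,r)$ is unstable, there is $\epsilon>0$ such that, almost surely, $(\widehat F_n,r)$ has no $\epsilon$-equilibrium for all large $n$.*

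*Proof.* Use Theorem 2(a) and the almost sure weak convergence of $\widehat F_n$ to $F$. ∎

## 7 CONCLUSION

We characterized the position factors for which the GSP auction with i.i.d. valuations always has a Bayes-Nash equilibrium. There is no intermediate case: either every distribution has an efficient equilibrium, or an open set of distributions has no approximate equilibrium. The condition $\Gamma\le0$ does not involve the distribution, so a seller can check it before applying a method that assumes equilibrium bidding.

The constant $\epsilon$ comes from compactness, and we have not estimated it. Our proofs use continuous bids and uniform tie-breaking. Other tie-breaking rules, non-identical priors, and a classification of individual distributions beyond Theorem 3 are not covered.

## A PROOF OF PROPOSITION 1

(a) Replace every abstaining bid by $-1$. Let $G$ be the sum of the $N$ bid distribution functions. With independent uniform variables $\xi_i$ on $[0,1]$, set
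$$T_i=G(b_i-)+\xi_i\big(G(b_i)-G(b_i-)\big),\qquad \beta(t)=\big(\inf\{x:G(x)\ge t\}-r\big)^+.$$
Take the nonempty intervals $(G(x-),G(x))$ as cells. The probability integral transform for $G/N$ shows that the distribution functions of the $T_i$ sum to $t$. We thus have a ranked profile, and sorting the $T_i$ reproduces the auction's ranking.

A bid $x\ge r$ corresponds to the cell $(G(x-),G(x))$, or to the point $G(x)$ if that interval is empty. Conversely, every point of $Z$ has the form $G(x)$ or $G(x-)$. Hence every action is a bid or a limit of bids, except possibly actions within $[0,G(r-)]$ and the point $N$.

For net values in $[0,1-r]$, Lemma 1 shows that these exceptions are no better than the bids $r$ and $1$, respectively. Also $\sup_aU_i(0,a)=0$. Therefore $\sup_aU_i((v-r)^+,a)$ is at most the supremum of the utilities available to valuation $v$ in the auction.

In the other direction, $U_i((v_i-r)^+,a(T_i))$ is at least the interim utility of the bid actually placed by bidder $i$, whose valuation is $v_i$. Expected clicks under $a(t)$ are nondecreasing in $t$. By the rearrangement inequality, coupling values and positions monotonically can only raise expected utility, since it leaves expected payments unchanged. So each regret is at most $\epsilon$.

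(b) Suppose $(F,r)$ is not unstable. By (a), there are $(F_n,r_n)\to(F,r)$ and ranked profiles $(u^n,\beta^n,Z^n)$ whose regrets tend to $0$. The quantile functions $V^n$ converge to $V$ almost everywhere.

The $u_i^n$ are $1$-Lipschitz and the $\beta^n$ are monotone. Along a subsequence, $u^n\to u$ uniformly, $\beta^n\to\beta$ pointwise, and $Z^n\to Z$ in the Hausdorff metric. Each cell of $Z$ is a limit of cells of $Z^n$. Thus $(u,\beta,Z)$ is a ranked profile, and each of its actions is a weak limit of actions.

Next, $\tau^n\to\tau$ almost everywhere. Summing over sets $I$ of opponents of $i$,
$$\mathbb E[c_R\mathbf 1_{\pi\le y}]=\sum_Ic_{|I|+1}\prod_{k\in I}(1-u_k(t))\prod_{k\notin I\cup\{i\}}u_k(\min\{t,\tau(y)\}).$$
Integrating in $y$ shows that $U_i^n\to U_i$ uniformly, and that $U_i$ is continuous.

Suppose $t^n\to t$, where $t$ is not $0$, $N$ or an endpoint of a cell of $Z$. Then $a^n(t^n)\to a(t)$ weakly. Indeed, either $t$ is inside a cell, or $Z$ accumulates at $t$ from both sides. For almost every $q$, we have $t_i^n(q)\to t_i(q)$, and $t_i(q)$ avoids the countably many exceptions.

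Hence realized utilities converge for almost every $q$, and the limiting optimal utility is at most the lower limit of the optimal utilities. By Fatou's lemma, all limiting regrets vanish. ∎

## B PROPERTIES OF LIMIT EQUILIBRIA

Fix a limit equilibrium under Assumption 1. Put $v_i(t)=V(u_i(t))$, which is continuous and nondecreasing, and set $\beta(0-)=0$.

A bidder *participates* in a cell if her $u_i$ increases there. If a cell has only one participant, Lemma 1 shows that her utility is constant on it and all other utilities are affine. Adding such cells to $Z$ therefore changes no regret. We may assume that every cell has at least two participants. This does not affect Theorem 1, whose symmetry conclusion excludes cells with one participant.

Bidder $i$ is *alone* on an interval if every $u_j$ with $j\ne i$ is constant there. Such an interval lies in $Z$. She is *alone before $t$* if she is alone on some $(t-\delta,t)\subset[0,N]$, and *alone after $t$* is defined similarly. At most one bidder is alone on each side of $t$.

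Since $c_1>c_2>c_3$, all $W_{ij}(t)$ are positive if at most one $u_k(t)$ vanishes. If $N=3$, they are always positive.

**Lemma 3.** *Suppose all $W_{ij}$ are positive on $(t,t')$ and $i$ is not alone there.*

(a) *If $t'\in Z$, then $v_i(t)\le\sup_{j\ne i,\ s<t'}\theta_{ij}(s)\le K\beta(t'-)$.*

(b) *If $t\in Z$ and $u_i(t')<1$, then $v_i(t')\ge\inf_{j\ne i,\ s>t}\theta_{ij}(s)\ge\beta(t+)$.*

*Proof.* Part (a) is trivial if $u_i(t)=0$. Otherwise, for almost every $q<u_i(t)$, the action $a=a(t_i(q))$ is optimal for $V(q)$. It is supported in $[0,t']$, and $a([0,s])>0$ for $s>t$. By Lemma 1,
$$0\ge U_i(V(q),t')-U_i(V(q),a)=\sum_{j\ne i}\int_0^{t'}a([0,s])\,W_{ij}(s)\big(V(q)-\theta_{ij}(s)\big)\,du_j(s).$$
The weights have positive total mass, so $V(q)$ is at most the stated supremum. Let $q\uparrow u_i(t)$.

For (b), take $q>u_i(t')$ and compare its action with the point $t$. The weight is now $a([s,N])$, and the same argument applies. ∎

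**Lemma 4.** *Let $t_0=Nq_0$. Then $t_0=\tau(0)\in Z$, all $u_i(t_0)$ equal $q_0$, and*
$$v_i(t)\le K^2\beta(t-)\qquad\text{for all $i$ and all }t\ge t_0.\tag{8}$$

*Proof.* Let $t_*$ be the first position at which all $u_i\ge q_0$.

We first show that $\beta(t_*-)=0$. Otherwise $z=\tau(0)<t_*$, and $q_0>0$. Choose $j$ with $u_j<q_0$ on $[0,t_*)$. Her types of net value zero use positions arbitrarily close to $t_*$ with positive probability. They pay nothing, because position $0$ is free. If another bidder had mass in $(z,t_*)$, these positions would win the first slot at a positive price with positive probability. So $j$ is alone on $(z,t_*)$.

Lemma 3(b), applied just before $t_*$, now gives $v_l(z)=v_l(t_*)>0$ for all $l\ne j$. (This is immediate if $u_l(t_*)=1$.) Choose $t<z$ with $v_l(t)>0$ for all $l\ne j$. All weights are positive on $(t,z)$, and some $l\ne j$ is not alone there. Lemma 3(a) gives $v_l(t)\le K\beta(z-)=0$, a contradiction.

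Next we prove the inequality in (8) for $t\ge t_*$. It is trivial at $t=0$. All weights are positive on a neighborhood of $[t_*,N]$. If $i$ is not alone before $t$, apply Lemma 3(a) on $(t-\delta,t')$, where $t'=\min(Z\cap[t,N])$. Since $\beta(t'-)=\beta(t-)$, letting $\delta\to0$ gives $v_i(t)\le K\beta(t-)$.

Suppose $j$ is alone before $t$. Let $s\ge t$ be the right end of her maximal such interval. For $l\ne j$,
$$v_l(s)=v_l(t)\le K\beta(t-).$$
If some such $l$ has $u_l(s)=1$, the same bound holds for $v_j(t)$. Otherwise, choose $l\ne j$ not alone after $s$, which is possible as $N\ge3$. Lemma 3(b) gives $\beta(s+)\le v_l(s)$.

Bidder $j$ is not alone after $s$ either. Apply Lemma 3(a) to her on $(s,t')$. Here $t'$ is the right end of the cell starting at $s$ if there is one, and otherwise $t'\downarrow s$ within $Z$. We obtain
$$v_j(t)\le v_j(s)\le K\beta(s+)\le K^2\beta(t-).$$

At $t_*$ this bound gives $u_i(t_*)=q_0$ for all $i$, so $t_*=t_0$. For $t>t_0$, some $v_i(t)$ is positive, so $\beta(t-)>0$. Hence $\tau(0)=t_0$. ∎

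## C PROOF OF THEOREM 1

Let $\Lambda=V(q_1)/K^2$ if $q_1<1$, and $\Lambda=\infty$ otherwise. Then $K^2L<\Lambda$. Call $t\ge t_0$ *low* if $\beta(t-)<\Lambda$.

By (8), all $u_i(t)$ lie in $[q_0,q_1]$ at low positions. On this range $\Phi$ is Lipschitz and nondecreasing in both arguments. By (1), each $\theta_{ij}$ is therefore nondecreasing on low positions. It vanishes before $t_0$ and is at least $\Lambda$ after the low positions. Its one-sided limits at low positions are obtained by replacing $\beta(t)$ with $\beta(t\pm)$ in (1).

Lemma 3 thus has two consequences at a low point $t\in Z$. If $i$ is not alone before $t$, then
$$v_i(t)\le\max_{j\ne i}\theta_{ij}(t-).\tag{9}$$
If $i$ is not alone after $t$, $u_i(t)<1$ and $v_i(t)<\Lambda$, then
$$v_i(t)\ge\min_{j\ne i}\theta_{ij}(t+)\ge\beta(t+).\tag{10}$$

Let $\bar t\in Z$ be the length of $\{t:\beta(t)<L\}$. Every $t\in[t_0,\bar t\,]$ is low and satisfies $v_i(t)\le K^2L<\Lambda$ for all $i$. Define
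$$\Delta(t)=\max_iv_i(t)-\min_iv_i(t),\qquad D(x)=\int_0^x\Delta(\tau(y))\,dy,\qquad e(t)=D(\beta(t-)).$$
The function $e$ is nondecreasing. For $t\ge t_0$, the numbers $u_i(t)$ differ by at most $\Delta(t)/\sigma$. We will prove
$$\Delta(t)\le Ce(t)\qquad\text{on }[t_0,\bar t\,].\tag{11}$$
Here $C$ denotes a constant that depends only on $N$, the position factors, $q_0$ and $\sigma$. It may change from line to line.

A *leader* at $t$ maximizes $u_i(t)$, and a *laggard* minimizes it. Call $g\in Z\cap[t_0,N]$ *good* if $\Delta(g)=0$, or if some leader is not alone before $g$ and some laggard is not alone after $g$.

**Step 1: (11) holds at every good point $g\le\bar t$.**

Assume $\Delta(g)>0$. Let $i$ and $l$ be a leader and a laggard as in the definition. In the formula for $\theta_{jk}(g-)$, replace $u_{-jk}(\tau(y))$ by the constant vector with entries $\min_nu_n(\tau(y))$. Call the result $\widehat\theta_{jk}$. It differs from $\theta_{jk}(g-)$ by at most $Ce(g)$.

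For all pairs, $\widehat\theta_{jk}$ is the same symmetric nondecreasing function of $u_{-jk}(g)$. Hence
$$\widehat\theta_{ij}\le\widehat\theta_{il}\le\widehat\theta_{lk}\qquad(j\ne i,\ k\ne l).$$
By (9) and (10),
$$v_i(g)\le\max_j\theta_{ij}(g-)\le\min_k\theta_{lk}(g-)+Ce(g)\le v_l(g)+Ce(g).$$

**Step 2: propagation from a good point.**

Let $g\le\bar t$ be good and let $s\ge g$. Suppose $j$ is alone on $(g,s)$, which is vacuous if $s=g$, and is not alone after $s$. Let $s'$ be the right end of the cell starting at $s$ if there is one, and $s'=s$ otherwise. Write $\underline v=\min_kv_k(g)$ and $e=e(g)$. We claim that
$$\max_kv_k(s')\le\underline v+Ce.\tag{12}$$
This implies (11) throughout $[g,s']$.

By Step 1, $v_k(s)=v_k(g)\le\underline v+Ce$ for $k\ne j$. If one of these bidders has $u_k(s)=1$, then (12) follows. Otherwise, choose $l\ne j$ not alone after $s$. Lemma 3(b) gives $\beta(s+)\le v_l(g)<\Lambda$. So $s'$ and all positions just after $s$ are low.

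Put $\underline q=\min_ku_k(g)$ and $m(y)=\min_ku_k(\min\{\tau(y),g\})$. Define the reference threshold
$$\rho=\beta(s+)+\int_0^{\beta(s+)}\Phi\big(m(y)\mathbf 1,\underline q\mathbf 1\big)\,dy.$$
For all pairs of distinct indices,
$$\theta_{kn}(s+)\ge\rho,\qquad\theta_{kn}(g-)\le\rho+Ce,\qquad\theta_{jk}(s+)\le\rho+Ce.\tag{13}$$
The first inequality follows from the monotonicity of $\Phi$. The second follows from its Lipschitz continuity, Step 1 and the definition of $e$. For the third, the range $y<\beta(g-)$ is treated in the same way. In the remaining range $\beta(g-)\le y<\beta(s+)$, we have $\tau(y)\in[g,s]$. There $m(y)=\underline q$, and every coordinate other than $j$ is within $Ce$ of $\underline q$. Since $\theta_{jk}$ does not involve $u_j$, the bound follows.

Apply (9) at $g$ to any bidder not alone before $g$, and (10) at $s$ to $l$. With (13), this gives
$$|\rho-\underline v|\le Ce.\tag{14}$$

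*Case $s'=s$.* Points of $Z$ approach $s$ from the right. Lemma 3(a) gives $v_j(s)\le\max_k\theta_{jk}(s+)$. Now (13) and (14) prove (12).

*Case $s'>s$.* Let $k\ne j$ participate in the cell, and put $d_n=u_n(s')-u_n(s)$. Evaluating at position $s+z(s'-s)$, for $0<z<1$, define
$$A(z)=\sum_{n\ne k}d_nW_{kn}\,(\theta_{kn}-\rho),\qquad B(z)=\sum_{n\ne k}d_nW_{kn}.$$
Both are polynomials in $z$ of degree at most $M$, because $\beta$ is constant and the $u_n$ are affine on the cell. We have $A\ge0$ by (13). We have $B>0$ because the cell has another participant.

By continuity, the cell is an optimal action of $k$ for both values $v_k(s)$ and $v_k(s')$. Compare it with $s$ for the first value and with $s'$ for the second. Lemma 1 gives
$$v_k(s)-\rho\ge\frac{\int_0^1(1-z)A\,dz}{\int_0^1(1-z)B\,dz},\qquad v_k(s')-\rho\le\frac{\int_0^1zA\,dz}{\int_0^1zB\,dz}.$$
The norms $\int_0^1z|P|\,dz$ and $\int_0^1(1-z)|P|\,dz$ are equivalent on polynomials $P$ of degree at most $M$. Therefore
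$$v_k(s')-\rho\le C\big(v_k(s)-\rho\big)\le Ce.$$
Nonparticipants do not move, so $v_k(s')\le\underline v+Ce$ for every $k\ne j$.

It follows that $d_k\le Ce$ for all $k\ne j$. By Lipschitz continuity and (13), $\theta_{jk}(s'-)\le\rho+Ce$. Bidder $j$ is not alone before $s'$, so (9) and (14) give the required bound on $v_j(s')$. This proves (12).

**Step 3: (11) holds on all of $[t_0,\bar t\,]$.**

A *run* is a maximal nondegenerate interval $[s_0,s_1]\subseteq[t_0,N]$ on whose interior one bidder $j$ is alone. Every run contains a good point $g$ such that $\Delta$ is nonincreasing on $[s_0,g]$:

- If $j$ is a leader at $s_0$, take $g=s_0$.
- Otherwise, if $j$ is a laggard at $s_1$, take $g=s_1$.
- Otherwise, take an interior point at which $\min_{k\ne j}u_k\le u_j\le\max_{k\ne j}u_k$. There, both a leader and a laggard can be chosen different from $j$.

Let $\mathcal G$ be the set of points of $[t_0,\bar t\,]$ that are good or lie in an interval $[g,s']$ from Step 2. Inequality (11) holds on $\mathcal G$ with a single constant. Within $[t_0,\bar t\,]$, this set contains:

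- the part $[g,s_1]$ of every run;
- every point of $Z$ outside all runs, since such a point is good;
- every cell, since its left endpoint either ends a run or is good with nobody alone after it.

It remains to treat $t\in[s_0,g)$ in a run. There $\Delta(t)\le\Delta(s_0)$, so it suffices to prove (11) at $s_0$. If $s_0=t_0$ or $s_0$ ends another run, then $s_0\in\mathcal G$. Otherwise, each point of $[t_0,s_0)$ belongs to $\mathcal G$ or to a run ending before $s_0$. Hence $\mathcal G$ accumulates at $s_0$ from the left. The continuity of $\Delta$ and the monotonicity of $e$ give (11) at $s_0$, with the same constant.

**Step 4: conclusion.**

For $x<L$, we have $\tau(x)\in[t_0,\bar t\,]$ and $\beta(\tau(x)-)\le x$. Thus (11) gives $D'(x)\le CD(x)$ almost everywhere on $[0,L]$. Since $D(0)=0$, Gronwall's inequality yields $D=0$ on $[0,L]$. Hence $e$ and $\Delta$ vanish on $[t_0,\bar t\,]$, and $u_i(t)=t/N$ there.

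A cell in this interval would contradict (12) with $e=0$. So the interval lies in $Z$, and all $\theta_{ij}$ coincide with one function $\theta$ on its interior. By (9) and (10),
$$\theta(t+)\le V(t/N)\le\theta(t-)\qquad(t_0<t<\bar t\,).$$
As $\theta$ is nondecreasing, $\theta(t)=V(t/N)$. A jump of $\beta$ would cause a jump of $\theta$, so $\beta$ is continuous there.

If $\bar t<N$, apply (10) to a bidder not alone after $\bar t$ to get $V(\bar t/N)\ge\beta(\bar t+)\ge L$. Therefore every $q\in(q_0,1)$ with $V(q)<L$ satisfies $Nq<\bar t$. In particular $\beta(t_0+)\le V(q_0)=0$, so $b$ vanishes on $[0,q_0]$. The identity $\theta(Nq)=V(q)$ is then equation (3), which completes the proof. ∎
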